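# DIMENSION-FREE PASS COMPLEXITY OF VARIANCE REDUCED TENSOR RECOVERY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a block restricted isometry condition with constant $\delta\le 1/71$, the tensor stochastic variance reduced gradient (TSVRG) method reaches accuracy $\varepsilon$ in $O(L)$ passes over $M$ measurement blocks, where $L=\log(1/\varepsilon)$. We determine how far this dimension-free bound can be improved by any randomized method that uses exact products with the blocks and their adjoints, when the noise level is at most $\varepsilon/1000$.

For fixed order and $\delta$, Tucker rank $r\ge L$ and $M\ge L^3$, the optimal number of passes is $(2+o(1))L/\log L$. For any $r$ and $M\ge\varepsilon^{-5}$ it is $\Theta(\min\{r,L/\log L\})$, whereas well-conditioned strongly convex problems need only $O(1)$ passes. If the order is at least $L$ and $M\ge2$, linear convergence is optimal already at Tucker rank two. The lower bounds for fixed order also hold for CP rank. All lower bounds use very large mode sizes and positive, but arbitrarily small, noise. The upper bounds use exact best approximations and do not count arithmetic.

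*Mathematics subject classification:* 15A69, 68Q17, 68W20, 90C26.

*Key words:* Tensor recovery, Variance reduction, Oracle complexity, CP rank, Tucker rank.

## 1. Introduction

Many multiway data sets are close to tensors of low rank, and can therefore be reconstructed from linear measurements. We consider two constraints.

- CP rank at most $r$: the tensor is a sum of $r$ outer products of vectors.
- Tucker rank at most $r$: every mode unfolding has matrix rank at most $r$.

The first implies the second. When the measurements are stored in blocks $(\mathcal A_i,\boldsymbol y_i)$, $i\in[M]$, the usual recovery model is

$$\min_{\mathcal X\in\mathbb R^{n_1\times\cdots\times n_d}}F(\mathcal X):=\frac1M\sum_{i=1}^M\|\boldsymbol y_i-\mathcal A_i\mathcal X\|^2\quad\text{s.t.}\quad\operatorname{rank}(\mathcal X)\le r.\tag{1.1}$$

Tensor iterative hard thresholding (TIHT) [13] reads all blocks in each step, and its stochastic version [3] reads one. The stochastic variance reduced gradient (SVRG) method [6] combines the two kinds of steps. It has been adapted to sparse vectors [10] and low-rank matrices [4, 18]. Li, Xu, Lu, Han and Shen [9] extended it to tensors. They obtained linear convergence under a block tensor restricted isometry property (TRIP) with $\delta\le1/71$, by an argument that uses best rank-$r$ approximations and $\nabla F(\mathcal X^*)=0$. Their rate does not depend on the order, sizes or rank, and gives $O(L)$ passes, $L=\log(1/\varepsilon)$. They leave the complexity of the method open.

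Convex theory suggests that much more might be possible. For smooth convex components and a strongly convex average of bounded condition number, Hannah, Liu, O'Connor and Yin [5] showed that SVRG needs only $O(1+L/\log M)$ passes. This is $O(1)$ when $M\ge1/\varepsilon$. In that regime no lower bound inherited from such problems can exceed a constant number of passes. This applies to the bounds of [5, 16], while the stronger bound of [8] assumes a span condition that SVRG violates. For low-rank matrices, quadratic convergence is known [11], but it is local and each step solves a least squares problem.

In this paper, we determine the best number of passes that can be guaranteed independently of the mode sizes, for noise level at most $\varepsilon/1000$ and Tucker rank (Theorem 4.2).

- For fixed $d$ and $\delta$, $r\ge L$ and $M\ge L^3$, it is $(2+o(1))L/\log L$. Thus the bound of [9] can be improved by a factor of order $\log\log(1/\varepsilon)$, and by no more.
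- For fixed $d$ and $\delta$ and $M\ge\varepsilon^{-5}$, it is $\Theta(\min\{r,L/\log L\})$. Thus restricted strong convexity is strictly harder than strong convexity for finite sums, even for matrices.
- For $d\ge L$, $r\ge2$, $M\ge2$ and $\varepsilon\le\delta^3$, it is $\Theta(L/\log(1/\delta))$, which TIHT already attains.

The first two lower bounds also hold for CP rank. All three cover arbitrary adaptive randomized algorithms, with no span condition and no restriction on the rank of the queries.

Several tools are borrowed. The algorithm uses the Tucker tangent space [7] and a search cone that for matrices is the one in [14]. Lemma 3.3 uses the energy increment argument of Frieze and Kannan [2]. The lower bound starts from a tridiagonal chain [12] and uses Gaussian conditioning as in [15]. Hiding the later links of a chain is standard [16]; see [17] for a recent version with a fixed schedule, and [1] for two-sided matrix–vector queries. The new ingredients are decoys that cancel only after nearly all blocks have been read, and a count of the error scales at which a subsampled method can stall.

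Section 2 describes the query model and the algorithm, and Section 3 proves the upper bound. Section 4 constructs the hard instances and combines the bounds. Section 5 concludes.

## 2. Tensor SVRG with a Restricted Search Set

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathcal X^{(j)}$ for the mode-$j$ unfolding, $\times_j$ for the mode-$j$ product, and $P_\Gamma$ for the orthogonal projection onto $\Gamma$. Throughout, $d\ge2$. Put

$$Q_i=\mathcal A_i^*\mathcal A_i,\qquad Q=\frac1M\sum_iQ_i,\qquad R(\mathcal X)=-\tfrac12\nabla F(\mathcal X).$$

An algorithm knows the vectors $\boldsymbol y_i$ and all parameters. In one *query* it chooses $i$ and a tensor $\mathcal Z$ and receives $\mathcal A_i\mathcal Z$. It then chooses a vector $\boldsymbol v$ and receives $\mathcal A_i^*\boldsymbol v$. One query thus gives a block gradient or $Q_i\mathcal Z$. A *pass* is $M$ queries.

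In Sections 2 and 3, rank means Tucker rank, and $\mathcal H_r$ returns a best approximation of rank at most $r$. Let $\mathcal X$ have rank at most $r$, and let $U_j$ be the column space of $\mathcal X^{(j)}$. Define

$$\mathbb T=\bigotimes_jU_j+\sum_j\{\mathcal X\times_j\mathsf W:\mathsf W\in\mathbb R^{n_j\times n_j}\}.$$

Let $\mathbb V_s$ be the union of all spaces $\bigotimes_jV_j$ with $V_j\supset U_j$ and $\dim V_j\le\dim U_j+s$. The search set at $\mathcal X$ is $\mathbb S_s=\mathbb T+\mathbb V_s$. The span of $k$ elements of $\mathbb V_s$ lies in $\mathbb V_{ks}$, and $\mathbb S_s-\mathbb S_s\subset\mathbb S_{2s}$.

**Lemma 2.1.** *We have $\mathbb S_s=\mathbb T+(\mathbb V_s\cap\mathbb T^\perp)$, and this set is closed. If $\mathcal Y\in\mathbb T\cup\mathbb V_r$ and $\operatorname{rank}\mathcal X'\le r$, then every tensor in $\operatorname{span}\{\mathcal Y,\mathcal X,\mathcal X'\}$ has rank at most $3r$.*

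*Proof.* Let $U_j'\subset\bigotimes_{k\ne j}U_k$ be the row space of $\mathcal X^{(j)}$. Then $\mathbb T$ is the orthogonal sum of $\bigotimes_jU_j$ and the spaces $U_j^\perp\otimes U_j'$. The projection onto each summand maps $\bigotimes_jV_j$ into itself whenever all $V_j\supset U_j$. This proves the identity. The set $\mathbb V_s$ is closed, being defined by the conditions $\operatorname{rank}(P_{U_j^\perp}\mathcal Y^{(j)})\le s$. Finally, the mode-$j$ spaces of $\mathcal X$ and $\mathcal Y$ lie in $U_j+\mathsf W_jU_j$ or in $V_j$, and both have dimension at most $2r$. □

> **Algorithm 2.1: TSVRG with a restricted search set.**
>
> **Input:** $r$, $u\in(0,10^{-4}]$, and integers $K,n,B$. Set $s=\lfloor u^2r\rfloor$ and $\widetilde{\mathcal X}_0=0$.
>
> **for** $k=0,\dots,K-1$:
>
> 1. Compute $\mathcal R=R(\widetilde{\mathcal X}_k)$ and $\mathcal X_0=\mathcal H_r(\widetilde{\mathcal X}_k+\mathcal R)$.
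> 2. **for** $t=0,\dots,n$:
>    - Put $\mathcal D=\mathcal X_t-\widetilde{\mathcal X}_k$. Draw $i_1,\dots,i_B$ independently and uniformly from $[M]$.
>    - Compute $\mathcal G=B^{-1}\sum_bQ_{i_b}\mathcal D$ and $\varphi_t=\langle\mathcal D,\mathcal G-2\mathcal R\rangle$.
>    - Let $\mathcal Y_t$ be a nearest point to $\mathcal R-\mathcal G$ in the search set $\mathbb S_s$ at $\mathcal X_t$.
>    - Set $\mathcal X_{t+1}=\mathcal H_r(\mathcal X_t+\mathcal Y_t)$.
> 3. Let $\widetilde{\mathcal X}_{k+1}$ be the iterate $\mathcal X_t$, $t\le n$, with the smallest $\varphi_t$.
>
> **Output:** $\widetilde{\mathcal X}_K$.

Here $\mathcal R-\mathcal G$ is the minibatch SVRG estimate of $R(\mathcal X_t)$, and $\varphi_t$ is an unbiased estimate of $F(\mathcal X_t)-F(\widetilde{\mathcal X}_k)$. The algorithm makes $K(M+(n+1)B)$ queries. For $d=2$, both projections are computed by singular value decompositions.

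## 3. Convergence Analysis

**Definition 3.1.** *Blocks $(\mathcal A_i,\boldsymbol y_i)$ and a tensor $\mathcal X^*$ with $\operatorname{rank}\mathcal X^*\le r$ and $\|\mathcal X^*\|\le1$ form a $(\delta,\zeta)$-admissible instance if, for all $i$ and all $\mathcal X$ of rank at most $3r$,*

$$(1-\delta)\|\mathcal X\|^2\le\langle\mathcal X,Q\mathcal X\rangle,\qquad\langle\mathcal X,Q_i\mathcal X\rangle\le(1+\delta)\|\mathcal X\|^2,\qquad|\langle R(\mathcal X^*),\mathcal X\rangle|\le\zeta\|\mathcal X\|.$$

We always assume $0<\delta\le1/71$. The first two inequalities are the TRIP of [9, Definition 3.1]. We normalize it so that the mean block gradient is $\nabla F$, as the proof there requires. We call $\zeta$ the noise level. Every solution of (1.1) is within $3\zeta$ of $\mathcal X^*$, by (3.2) below.

Suppose that every tensor in $\operatorname{span}\{\mathcal Y,\mathcal Z\}$ has rank at most $3r$. Restricting the quadratic forms to this span gives

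$$|\langle\mathcal Y,(Q-I)\mathcal Z\rangle|\le\delta\|\mathcal Y\|\|\mathcal Z\|,\qquad|\langle\mathcal Y,Q_i\mathcal Z\rangle|\le2\|\mathcal Y\|\|\mathcal Z\|.\tag{3.1}$$

With $\mathcal E=\mathcal X^*-\mathcal X$, we also have

$$R(\mathcal X)=Q\mathcal E+R(\mathcal X^*),\qquad F(\mathcal X)-F(\mathcal X^*)=\langle\mathcal E,Q\mathcal E\rangle+2\langle R(\mathcal X^*),\mathcal E\rangle.\tag{3.2}$$

Let $\operatorname{rank}\mathcal X\le r$, and let $\mathcal X'=\mathcal H_r(\mathcal X+R(\mathcal X))$ be a TIHT step. Comparing $\mathcal X'$ with $\mathcal X^*$ as an approximation gives $\|\mathcal X'-\mathcal X^*\|^2\le2\langle\mathcal X'-\mathcal X^*,(Q-I)\mathcal E+R(\mathcal X^*)\rangle$. This yields the standard estimate

$$\|\mathcal X'-\mathcal X^*\|\le2\delta\|\mathcal X-\mathcal X^*\|+2\zeta.\tag{3.3}$$

Let $\Sigma$ be the multiset of nonzero singular values of the $d$ unfoldings of $\mathcal X^*$, so that $|\Sigma|\le dr$. We call a number $\rho>0$ *critical* if

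$$\sum_{\sigma\in\Sigma,\ \sigma<\tau(\rho)}\sigma^2>\frac{\rho^2}{400},\qquad\text{where }\tau(\rho)=\frac{20\sqrt d\,\rho}{\sqrt{s+1}}.$$

**Lemma 3.1.** *A sequence of critical numbers, each at most half its predecessor, has at most $3\cdot10^5d^2\min\{r,u^{-2}\}$ terms.*

*Proof.* Each term $\rho$ satisfies $\sum_{\sigma<\tau(\rho)}(\sigma/\tau(\rho))^2>(s+1)/(160000\,d)$. Sum this over the sequence. Each $\sigma$ contributes at most $1+\frac14+\cdots=\frac43$, so the total is at most $4dr/3$. It remains to use $r/(s+1)\le\min\{r,u^{-2}\}$. □

**Lemma 3.2.** *Let $\operatorname{rank}\mathcal X\le r$, and suppose that $\rho=\|\mathcal X^*-\mathcal X\|>0$ is not critical. Then $\mathcal X^*-\mathcal X$ is within $\rho/10$ of the search set $\mathbb S_s$ at $\mathcal X$.*

*Proof.* Put $\tau=\tau(\rho)$ and $\gamma=1/(20\sqrt d)$. Fix $j$, and write $\mathsf A=(\mathcal X^*)^{(j)}$ and $\mathsf A'=\mathcal X^{(j)}$. Let $\mathsf P$ project onto the left singular vectors of $\mathsf A$ with singular values at least $\tau$. Put $t_j=\|(I-\mathsf P)\mathsf A\|$, so that $\sum_jt_j^2\le\rho^2/400$.

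Since $\mathsf A\mathsf A^{\top}\succeq\tau^2\mathsf P$ and $P_{U_j^\perp}\mathsf A'=0$,

$$\|P_{U_j^\perp}\mathsf P\|\le\|P_{U_j^\perp}\mathsf A\|/\tau\le\rho/\tau=\gamma\sqrt{s+1}.$$

Form $V_j$ by adding to $U_j$ the leading $s$ left singular vectors of $P_{U_j^\perp}\mathsf P$, or all those with nonzero singular value if there are fewer. Then $\mathsf W_j=P_{V_j^\perp}\mathsf P$ has operator norm at most $\gamma$, and

$$P_{V_j^\perp}\mathsf A=\mathsf W_j\mathsf A'+\big[\mathsf W_j(\mathsf A-\mathsf A')+P_{V_j^\perp}(I-\mathsf P)\mathsf A\big].$$

The bracket is the unfolding of a tensor $\mathcal Z_j$ with mode-$j$ space in $V_j^\perp$ and $\|\mathcal Z_j\|\le\gamma\rho+t_j$.

Let $\pi_j$ denote projection onto $V_j$ in mode $j$. For $k\ne j$, the map $\pi_k$ fixes $\mathcal X\times_j\mathsf W_j$. Telescoping therefore gives

$$\mathcal X^*-\mathcal X=(\pi_1\cdots\pi_d\mathcal X^*-\mathcal X)+\sum_j\mathcal X\times_j\mathsf W_j+\sum_j\pi_1\cdots\pi_{j-1}\mathcal Z_j.$$

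The first term is in $\mathbb V_s$, and the first sum is in $\mathbb T$. The terms of the last sum are mutually orthogonal, so its norm is at most $\sqrt d\gamma\rho+\rho/20=\rho/10$. □

For the search sets at $\mathcal X_t$, let $\nu(\mathcal Z)$ and $\nu'(\mathcal Z)$ be the suprema of $|\langle\mathcal Z,\mathcal Y\rangle|$ over $\|\mathcal Y\|\le1$ in $\mathbb S_{2s}$ and in $\mathbb V_{2s}$, respectively. Lemma 2.1 gives

$$\nu(\mathcal Z)\le\|P_{\mathbb T}\mathcal Z\|+\nu'(\mathcal Z).\tag{3.4}$$

**Lemma 3.3.** *In each inner step, conditionally on the past, with probability at least $1-2/(Bu^4)$,*

$$\nu(Q\mathcal D-\mathcal G)\le9u\|\mathcal D\|,\qquad|\varphi_t-F(\mathcal X_t)+F(\widetilde{\mathcal X}_k)|\le u^2\|\mathcal D\|^2.\tag{3.5}$$

*Proof.* Put $\Delta=\|\mathcal D\|$, which we may assume positive, and $\mathcal G_i=Q_i\mathcal D$. By Lemma 2.1 and (3.1), $\|P_\Gamma\mathcal G_i\|\le2\Delta$ for $\Gamma=\mathbb T$ and for every linear space $\Gamma\subset\mathbb V_r$. We claim that

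$$\mathcal G_i=\mathcal G_i'+\mathcal G_i'',\qquad\|\mathcal G_i'\|\le2\Delta,\qquad\nu'(\mathcal G_i'')\le4u\Delta.$$

If $s=0$, take $\mathcal G_i'=P_{\mathbb T}\mathcal G_i$. Otherwise put $q=\lfloor r/(2s)\rfloor\ge1/(4u^2)$, and start from $\Gamma=\{0\}$. As long as some unit $\mathcal Y\in\mathbb V_{2s}$ satisfies $|\langle\mathcal G_i-P_\Gamma\mathcal G_i,\mathcal Y\rangle|>4u\Delta$, add it to $\Gamma$. Each addition increases $\|P_\Gamma\mathcal G_i\|^2$ by more than $16u^2\Delta^2$. After $q$ additions we would have $\Gamma\subset\mathbb V_r$ and $\|P_\Gamma\mathcal G_i\|>2\Delta$, which is impossible. The process therefore stops earlier, and $\mathcal G_i'=P_\Gamma\mathcal G_i$ proves the claim.

Let $\mathcal N_1$ and $\mathcal N_2$ be the differences between the full and sampled means of $P_{\mathbb T}\mathcal G_i$ and of $\mathcal G_i'$. By (3.4),

$$\nu(Q\mathcal D-\mathcal G)\le\|\mathcal N_1\|+\|\mathcal N_2\|+8u\Delta.$$

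Both $\mathbb E\|\mathcal N_1\|^2$ and $\mathbb E\|\mathcal N_2\|^2$ are at most $4\Delta^2/B$. Hence the first bound in (3.5) fails with probability at most $16/(Bu^2)$. Since $0\le\langle\mathcal D,Q_i\mathcal D\rangle\le2\Delta^2$, the variance of $\varphi_t$ is at most $\Delta^4/B$. The second bound thus fails with probability at most $1/(Bu^4)$. □

**Theorem 3.1.** *Let $0<\varepsilon<1$ and $L=\log(1/\varepsilon)$, and set*

$$K=\Big\lceil\frac{L}{\log(1/(1000u))}+3\cdot10^5d^2\min\{r,u^{-2}\}\Big\rceil+1,\quad n=\lceil\log_2(1/u)\rceil,\quad B=\Big\lceil\frac{20K(n+1)}{u^4}\Big\rceil.$$

*On every $(\delta,\varepsilon/1000)$-admissible instance for Tucker rank, Algorithm 2.1 gives $\|\widetilde{\mathcal X}_K-\mathcal X^*\|\le\varepsilon$ with probability at least $9/10$.*

*Proof.* With probability at least $9/10$, (3.5) holds in every inner step. Assume this, and put $\zeta=\varepsilon/1000$. Consider one outer loop. Let $E$ and $E_+$ be the errors of $\widetilde{\mathcal X}_k$ and $\widetilde{\mathcal X}_{k+1}$. Put $\rho_t=\|\mathcal X_t-\mathcal X^*\|$ and $\omega=uE+\zeta$. Then $\|\mathcal D\|\le\rho_t+E$, and $\rho_0\le E/35+2\zeta$ by (3.3).

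We first examine an inner step. With $\mathcal E=\mathcal X^*-\mathcal X_t$, write $\mathcal R-\mathcal G=\mathcal E+\mathcal Z$, where

$$\mathcal Z=(Q-I)\mathcal E+R(\mathcal X^*)+(Q\mathcal D-\mathcal G).$$

Lemma 2.1, (3.1), (3.4) and (3.5) give $\nu(\mathcal Z)\le2\delta\rho_t+2\zeta+9u(\rho_t+E)$. For any $\mathcal Y\in\mathbb S_s$, the choice of $\mathcal Y_t$ gives

$$\|\mathcal Y_t-\mathcal E\|^2-\|\mathcal Y-\mathcal E\|^2\le2\langle\mathcal Z,\mathcal Y_t-\mathcal Y\rangle\le2\nu(\mathcal Z)\big(\|\mathcal Y_t-\mathcal E\|+\|\mathcal Y-\mathcal E\|\big).$$

Hence $\|\mathcal Y_t-\mathcal E\|\le\|\mathcal Y-\mathcal E\|+2\nu(\mathcal Z)$. Also $\rho_{t+1}\le2\|\mathcal Y_t-\mathcal E\|$, since $\mathcal H_r$ is a best approximation. If $\rho_t>216\omega$ is not critical, Lemma 3.2 yields

$$\rho_{t+1}\le\rho_t/5+4\nu(\mathcal Z)\le\rho_t/3+36\omega\le\rho_t/2.\tag{3.6}$$

Next we examine the selection step. By (3.2), (3.5) and $2\zeta\rho_t\le\rho_t^2/10+10\zeta^2$,

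$$|\varphi_t+F(\widetilde{\mathcal X}_k)-F(\mathcal X^*)-\rho_t^2|\le\rho_t^2/8+10\omega^2.$$

Consequently,

$$E_+\le2\rho_t+5\omega\qquad(0\le t\le n).\tag{3.7}$$

Taking $t=0$ gives $E_+\le E/16+9\zeta$. So the error stays at most $\varepsilon$ once it gets there, and it decreases until then.

Suppose that the final error exceeds $\varepsilon$. Then all outer errors do. Since $2^{-n}\rho_0\le\omega$, (3.6) shows that each outer loop has a $t\le n$ for which one of the following holds.

- $\rho_t\le216\omega$. Then (3.7) gives $E_+\le437(uE+\zeta)$. Since $437\zeta\le E_+/2$, we get $E_+\le1000uE$.
- $\rho_t$ is critical and $216\omega<\rho_t\le\rho_0$. Then $\rho_t\le E/30$, and $E_+\le3\rho_t$ by (3.7).

The initial error is at most one, so fewer than $L/\log(1/(1000u))$ loops are of the first kind. The critical numbers from successive loops of the second kind decrease by a factor of at least ten, so Lemma 3.1 bounds their number. The total is less than $K$, a contradiction. □

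## 4. Lower Bounds

Fix integers $K\ge1$ and $M\ge2$, a number $\alpha\in(0,1)$ with $\alpha M$ an integer, and $\zeta>0$. We treat two settings together.

- **(I)** CP or Tucker rank, with $d\ge2$ and $r\ge K$. Put $\Lambda=K$.
- **(II)** Tucker rank, with $d\ge2K$ and $r\ge2$. Put $\Lambda=1$.

Define

$$\varepsilon_K=\Big(\frac{\alpha\delta}{40\sqrt\Lambda}\Big)^K.$$

A further parameter $N$ will tend to infinity while all these stay fixed. We write $O_P$ for boundedness in probability. Every such estimate below is uniform over algorithms.

### 4.1. Construction of the instances

We use an index set consisting of $K$ *levels*, each with $N$ indices.

**Lemma 4.1.** *For suitable mode sizes there are orthonormal tensors $\mathcal E_a$, one for each index, with the following properties. Any combination using one index per level has rank at most $r$. If $\mathcal X$ has Tucker rank at most $3r$, and $\boldsymbol z_l$ is the level-$l$ part of $\boldsymbol z(\mathcal X)=(\langle\mathcal E_a,\mathcal X\rangle)_a$, then*

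$$\sum_{l=1}^K\|\boldsymbol z_l\|_1^2\le6\Lambda\|\mathcal X\|^2.\tag{4.1}$$

*Proof.* The diagonal of a matrix of rank at most $3r$ has $\ell_1$ norm at most the nuclear norm, hence at most $\sqrt{3r}$ times the Frobenius norm.

In setting (I), let $q=\lfloor r/K\rfloor$. Take disjoint $q$-element sets $S_a$, and put $\mathcal E_a=q^{-1/2}\sum_{p\in S_a}\boldsymbol e_p^{\otimes d}$. A combination of $K$ of these has CP rank at most $r$. The matrix $(\mathcal X(p,p',\dots,p'))_{p,p'}$ is a submatrix of $\mathcal X^{(1)}$. Thus $\|\boldsymbol z\|_1^2\le(3r/q)\|\mathcal X\|^2\le6K\|\mathcal X\|^2$.

In setting (II), let $q=r-1$, and take disjoint $q$-element sets $S_a$ not containing $0$. For $a$ on level $l$, let $\mathcal E_a$ be $q^{-1/2}$ times the sum, over $p\in S_a$, of the outer products with $\boldsymbol e_p$ in modes $2l-1,2l$ and $\boldsymbol e_0$ elsewhere. A combination using one index per level has mode ranks at most $q+1=r$. The vectors $\boldsymbol z_l$ are read from the diagonals of $K$ disjoint submatrices of unfoldings of $\mathcal X$. Since $3r/q\le6$, (4.1) follows. □

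Give each index an independent random *type*:

- *signal*, with probability $1/N$;
- *decoy $J$*, with probability $N^{-2/3}$ for each $J\subset[M]$ of size $\alpha M$;
- *empty*, with the remaining probability, which is at least $1/2$ for large $N$.

Put $\beta=\sqrt{\delta/8}$ and $\lambda=\alpha\sqrt{\delta/(48\Lambda)}$. For $i\in[M]$ and $l\in[K]$, define $\boldsymbol c_{i,l}\in\mathbb R^{KN}$ by

$$\boldsymbol c_{i,l}(a)=\begin{cases}\lambda,&a\text{ is a signal on level }l,\\ \lambda(1-\alpha^{-1}1_{\{i\in J\}}),&a\text{ is a decoy }J\text{ on level }l,\\ -\beta,&a\text{ is a signal on level }l-1,\\ 0,&\text{otherwise.}\end{cases}$$

The entries at a decoy average to zero over $i$. Yet in every row $\boldsymbol c_{i,l}$ with $i\notin J$, a decoy $J$ on level $l$ looks like a signal. Let $\mathsf C_i$ be the matrix with rows $\boldsymbol c_{i,l}^\top$. Each column has at most two nonzero entries, both of modulus at most one.

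Let $m=\lceil\log^2N\rceil$. Take independent standard Gaussian matrices $\Phi_i\in\mathbb R^{m\times KN}$ and $\mathsf H_i=[\boldsymbol h_{i,1},\dots,\boldsymbol h_{i,K}]\in\mathbb R^{m\times K}$. Writing $\boldsymbol z=\boldsymbol z(\mathcal X)$, define

$$\mathsf B_i=\Phi_i+\mathsf H_i\mathsf C_i,\qquad\mathcal A_i\mathcal X=\Big(\frac{\mathsf B_i\boldsymbol z}{\sqrt m},\ \mathcal X-\sum_a\boldsymbol z(a)\mathcal E_a\Big),\qquad\boldsymbol y_i=\Big(\frac{\boldsymbol h_{i,1}}{\lambda\sqrt m},\ 0\Big).$$

Let $\Omega$ be the event that each level $l$ has exactly one signal $a_l$. Its probability is $(1-1/N)^{(N-1)K}\ge e^{-K}$.

Define $\boldsymbol x\in\mathbb R^K$ by

$$\Big(I+\sum_{l=1}^K\bar{\boldsymbol c}_l\bar{\boldsymbol c}_l^\top\Big)\boldsymbol x=\boldsymbol e_1,\qquad\bar{\boldsymbol c}_1=\lambda\boldsymbol e_1,\quad\bar{\boldsymbol c}_l=\lambda\boldsymbol e_l-\beta\boldsymbol e_{l-1}\ \ (l\ge2).\tag{4.2}$$

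On $\Omega$, put $\mathcal X^*=\sum_lx_l\mathcal E_{a_l}$.

**Lemma 4.2.** *We have $x_K\ge2\varepsilon_K$. Conditionally on $\Omega$, the instance is $(\delta,\zeta)$-admissible with probability tending to one.*

*Proof.* The matrix in (4.2) dominates $I$, so $\|\boldsymbol x\|\le1$. It is tridiagonal, with diagonal entries at most $2$ and off-diagonal entries $-\lambda\beta$. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse, so $\boldsymbol x\ge0$. The equations then give $x_1\ge1/2$ and $x_l\ge(\lambda\beta/2)x_{l-1}$. Since $\lambda\beta\ge\alpha\delta/(20\sqrt\Lambda)$, the first assertion follows.

Put $\mathsf G_i=[\Phi_i,\mathsf H_i]$. By Bernstein's inequality and a union bound, with probability tending to one, every entry of every matrix $m^{-1}\mathsf G_i^\top\mathsf G_i-I$ is $O((\log N)^{-1/2})$. Assume this and $\Omega$.

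Let $\operatorname{rank}\mathcal X\le3r$. By (4.1),

$$\|\mathsf C_i\boldsymbol z\|^2\le2\beta^2\|\boldsymbol z\|^2+2(\lambda/\alpha)^2\sum_l\|\boldsymbol z_l\|_1^2\le\frac\delta2\|\mathcal X\|^2.$$

The vector $(\boldsymbol z,\mathsf C_i\boldsymbol z)$ has $\ell_1$ norm $O(\|\mathcal X\|)$, and $\mathsf G_i$ maps it to $\mathsf B_i\boldsymbol z$. Therefore

$$\|\mathcal A_i\mathcal X\|^2=\|\mathcal X\|^2+\|\mathsf C_i\boldsymbol z\|^2+o(1)\|\mathcal X\|^2,$$

which proves the TRIP for large $N$.

Let $\boldsymbol z^*=\boldsymbol z(\mathcal X^*)$, and let $\bar{\mathsf C}$ be the mean of the $\mathsf C_i$. The rows of $\bar{\mathsf C}$ are the vectors $\bar{\boldsymbol c}_l$, placed on the signals, and $\mathsf C_i\boldsymbol z^*=\bar{\mathsf C}\boldsymbol z^*$. The vector $\boldsymbol w=(\boldsymbol z^*,\bar{\mathsf C}\boldsymbol z^*-\boldsymbol e_1/\lambda)$ has $\ell_1$ norm $O(1)$. The tensor $-R(\mathcal X^*)$ lies in the span of the $\mathcal E_a$, with coefficient vector

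$$\frac1M\sum_i[I,\mathsf C_i^\top]\frac{\mathsf G_i^\top\mathsf G_i}{m}\boldsymbol w=\boldsymbol z^*+\bar{\mathsf C}^\top(\bar{\mathsf C}\boldsymbol z^*-\boldsymbol e_1/\lambda)+\boldsymbol\xi,\qquad\|\boldsymbol\xi\|_\infty=o(1).$$

By (4.2), the right side equals $\boldsymbol\xi$. Now (4.1) gives $|\langle R(\mathcal X^*),\mathcal X\rangle|\le o(1)\|\mathcal X\|$. □

In these instances every block even satisfies a two-sided TRIP. The noise, however, is small only after averaging over the blocks.

### 4.2. What the queries reveal

Consider a deterministic algorithm making $T=K(1-\alpha)M$ queries. Until the last paragraph of the proof of Theorem 4.1, we do not condition on $\Omega$.

The unknown part of a query is a product $\mathsf B_i\boldsymbol z$ followed by a product $\mathsf B_i^\top\boldsymbol v$. For large $N$ we have $m>T$. By linearity, we may assume that the vectors $\boldsymbol z$ used for each block are orthonormal, and likewise the vectors $\boldsymbol v$.

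Fix the types and all $\mathsf H_i$. Let $Z$ and $V$ be the spans of the vectors already used for block $i$. Given the past, $P_{V^\perp}\Phi_iP_{Z^\perp}$ is still standard Gaussian on these complements. For a new $\boldsymbol z$, the component of $\mathsf B_i\boldsymbol z$ in $V$ is known from earlier answers. Its remaining component has the law of $P_{V^\perp}(\boldsymbol g+\mathsf H_i\mathsf C_i\boldsymbol z)$, with $\boldsymbol g$ standard Gaussian. The same reasoning applies to adjoint products. The algorithm can therefore be simulated exactly using the oracle

$$\boldsymbol z\mapsto\boldsymbol g+\sum_{k=1}^K\boldsymbol h_{i,k}\langle\boldsymbol c_{i,k},\boldsymbol z\rangle,\qquad\boldsymbol v\mapsto\boldsymbol g'+\sum_{k=1}^K\boldsymbol c_{i,k}\langle\boldsymbol h_{i,k},\boldsymbol v\rangle,\tag{4.3}$$

where $\boldsymbol g,\boldsymbol g'$ are fresh standard Gaussian vectors in each query.

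Divide the queries into $K$ consecutive *stages* of $(1-\alpha)M$ queries each. The *censored oracle* differs from (4.3) in one respect: during stage $l$, the first sum runs only over $k\le l$.

Call an index *hidden in stage $l$* if it is a signal on level $l$, or a nonempty index on a higher level. For $k>l$, the vector $\boldsymbol c_{i,k}$ is supported on these indices.

**Lemma 4.3.** *Run the algorithm with the censored oracle. Fix a moment in stage $l$, possibly its end, and let $\boldsymbol z$ be a unit vector determined by the data and answers received so far. Then*

$$\sum_{a\text{ hidden in stage }l}|\boldsymbol z(a)|=O_P(N^{-1/7}).$$

*Proof.* Let $I$ be the set of blocks queried so far in stage $l$, so that $|I|\le(1-\alpha)M$. Call the row $\boldsymbol c_{i,k}$ *exposed* if $k<l$, or if $k=l$ and $i\in I$. Condition on the answers so far, all $\mathsf H_i$, and the exposed rows.

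The likelihood of each forward answer involves only exposed rows. The likelihood of each adjoint answer is a product over the indices $a$, and its factor at $a$ involves only the type of $a$. The types therefore remain independent. Let $p(\theta)$ be the prior probability of type $\theta$, and $p_a(\theta)$ its conditional probability at $a$.

Each hidden type $\theta$ has a *cover* $\theta'$ with the same entries in all exposed rows. For a signal on level $l$, take a decoy $J$ disjoint from $I$. On higher levels, take the empty type. If $\theta$ is incompatible with the exposed rows at $a$, then $p_a(\theta)=0$. Otherwise,

$$p_a(\theta)\le\frac{p(\theta)}{p(\theta')}\,\ell_a,\tag{4.4}$$

where $\ell_a$ is the likelihood ratio of $\theta$ against $\theta'$ for coordinate $a$ of the adjoint answers.

To bound $\ell_a$, let $U$ be the largest $|\langle\boldsymbol h_{i,k},\boldsymbol v\rangle|$ over past queries $(i,\boldsymbol v)$ and over $k$ exceeding the stage of that query. For $k\ge2$, before stage $k$, the data and answers depend on $\boldsymbol h_{i,k}$ only through its inner products with the orthonormal vectors $\boldsymbol v$ used for block $i$. Each of these inner products is thus standard normal, and $U=O_P(1)$. Let $G$ be the largest modulus of an entry of the vectors $\boldsymbol g'$. Then $G=O_P(\sqrt{\log N})$.

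For a past query to block $i$, all rows $\boldsymbol c_{i,k}$ with $k$ at most the stage of that query are exposed. The types $\theta$, $\theta'$ and the actual type of $a$ agree on those rows. The means that they assign to coordinate $a$ of the answer thus differ by at most $4U$. The Gaussian likelihood formula gives, simultaneously for all such $a$,

$$\log\ell_a\le4TU(G+4U)=O_P(\sqrt{\log N}).$$

In particular, all these ratios are at most $N^{1/100}$ with probability tending to one.

Fix a level and a hidden type $\theta$ on it, and let $a$ range over that level. The conditional expectation of the sum of $|\boldsymbol z(a)|$ over indices of type $\theta$ is

$$\sum_ap_a(\theta)|\boldsymbol z(a)|\le\Big(\max_ap_a(\theta)\cdot\sum_ap_a(\theta)\Big)^{1/2}.$$

We have $\mathbb E\sum_ap_a(\theta)=Np(\theta)$. In every case, $Np(\theta)^2/p(\theta')\le2N^{-1/3}$. By (4.4), the displayed quantity is $O_P(N^{-1/6+1/200})$. Markov's inequality and summation over the finitely many levels and types finish the proof. □

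**Theorem 4.1.** *Assume setting (I) or (II), and let $\zeta,\eta>0$. There are mode sizes and block sizes with the following property. For every randomized algorithm making at most $K(1-\alpha)M$ queries, there is a $(\delta,\zeta)$-admissible instance on which its output satisfies*

$$\mathbb P\big(\|\widehat{\mathcal X}-\mathcal X^*\|\le\varepsilon_K\big)\le\eta.$$

*Proof.* We bound the average success probability over the random instances. For this purpose we may fix the seed of the algorithm.

Run the oracle (4.3) and the censored oracle with the same types and the same $\mathsf H_i$. Couple their answers maximally for as long as the histories agree. In stage $l$, the forward answers are Gaussian with identity covariance. Their total variation distance is at most

$$\min\Big\{1,\ \sum_{k>l}\|\boldsymbol h_{i,k}\|\,|\langle\boldsymbol c_{i,k},\boldsymbol z\rangle|\Big\}.$$

Under the censored law, this is $O_P(N^{-1/7}\log N)$ by Lemma 4.3. Taking expectations and summing over the $T$ queries, we find that the two histories agree with probability $1-o(1)$.

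Suppose that $\Omega$ holds and $\|\widehat{\mathcal X}-\mathcal X^*\|\le\varepsilon_K$. Then $\|\widehat{\mathcal X}\|\le2$, and Lemma 4.2 gives $\langle\mathcal E_{a_K},\widehat{\mathcal X}\rangle\ge\varepsilon_K$. The normalization of $\boldsymbol z(\widehat{\mathcal X})$ therefore has an entry of at least $\varepsilon_K/2$ at an index hidden in stage $K$. By Lemma 4.3, this event has probability $o(1)$ under the censored law. By the coupling, the same is true under the actual law.

Finally, by Lemma 4.2, the event that $\Omega$ holds and the instance is admissible has probability at least $e^{-K}/2$ for large $N$. This bound does not depend on $N$, so the success probability conditional on this event is still $o(1)$. Choose $N$ large enough to make it at most $\eta$. □

### 4.3. The optimal number of passes

Given $d,r,M,\delta$, let $\Pi(\varepsilon)$ be the least value of $T/M$ with the following property. For all mode sizes and block sizes, some randomized algorithm with at most $T$ queries attains error at most $\varepsilon$, with probability at least $1/2$, on every $(\delta,\varepsilon/1000)$-admissible instance.

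**Theorem 4.2.** *Let $L=\log(1/\varepsilon)$ and $0<\delta\le1/71$. For Tucker rank, the following hold.*

*(a) Fix $d\ge2$ and $\delta$. As $\varepsilon\to0$, uniformly in $r\ge L$ and $M\ge L^3$,*

$$\Pi(\varepsilon)=(2+o(1))\frac{L}{\log L}.$$

*(b) Fix $d\ge2$ and $\delta$. As $\varepsilon\to0$, uniformly in $r\ge1$ and $M\ge\varepsilon^{-5}$,*

$$\Pi(\varepsilon)=\Theta\big(\min\{r,\ L/\log L\}\big).$$

*(c) If $\varepsilon\le\delta^3$, $d\ge L$, $r\ge2$ and $M\ge2$, then*

$$\frac{L}{12\log(1/\delta)}\le\Pi(\varepsilon)\le\frac{2L}{\log(1/\delta)}.$$

*The lower bounds in (a) and (b) also hold for CP rank.*

*Proof.* Theorem 4.1 gives $\Pi(\varepsilon)\ge(1-\alpha)K$ whenever $\varepsilon\le\varepsilon_K$.

(a) Apply Theorem 3.1 with $u=(\log L)/\sqrt L$. For every $r$, this gives $K\le(2+o(1))L/\log L$ and $(n+1)B=O(L^3/\log^3L)=o(M)$. This proves the upper bound.

For the lower bound, use setting (I) with

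$$\alpha=\frac{\lceil M/\log L\rceil}{M},\qquad K=\Big\lfloor\frac{L}{\frac12\log L+2\log\log L}\Big\rfloor.$$

Then $\alpha\to0$, and for large $L$,

$$\log(1/\varepsilon_K)\le K\big(\tfrac12\log L+\log\log L+O(1)\big)\le L.$$

(b) The upper bound in (a) holds for every $r$. If $r\le L$, we may instead take $u=10^{-4}\varepsilon$. This gives $K=O(r)$ and $(n+1)B=O(L^3\varepsilon^{-4})=o(M)$. For the lower bound, use setting (I) with $\alpha=\lfloor M/2\rfloor/M\in[1/3,1/2]$ and $K=\min\{r,\lfloor L/\log L\rfloor\}$.

(c) By (3.3), TIHT started at zero has error at most $(2\delta)^k+3\varepsilon/1000$ after $k$ passes. It suffices to take $k=\lceil\log(2/\varepsilon)/\log(1/(2\delta))\rceil$, which is at most $2L/\log(1/\delta)$.

For the lower bound, use setting (II) with $\alpha=\lfloor M/2\rfloor/M$ and $K=\lfloor L/(3\log(1/\delta))\rfloor\ge1$. Then $2K\le d$ and $\varepsilon_K\ge(\delta/120)^K\ge\delta^{3K}\ge\varepsilon$. □

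## 5. Conclusion

For Tucker rank and fixed order, the $O(L)$ pass bound of TSVRG can be reduced to $(2+o(1))L/\log L$ once $M\ge L^3$. When $r\ge L$, no randomized method does better, however many blocks there are. Among guarantees that are also independent of the order, linear convergence cannot be improved.

The results have three limitations.

- The hard instances have very large mode sizes, and the constants in the upper bound are not optimized. Much better guarantees may exist for moderate sizes.
- The lower bound allows every $\zeta>0$, but not $\zeta=0$. If the measurements are linearly independent, $\zeta=0$ forces noiseless data, for which stochastic hard thresholding needs no full gradient [3].
- For CP rank and fixed order we prove only the lower bound. When best approximations exist, (3.3) gives $O(L)$ passes, and the remaining factor $\log L$ is open.
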